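# Noisy Preferences Induced by Partially Ordered Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which pairwise preference relations can arise when $K$ options produce independent random outcomes in a partially ordered set and incomparability counts as half a win. For unrestricted partial orders, every reciprocal relation with entries in $[3/8,5/8]$ arises, and no larger interval works for all $K$. For Pareto dominance with a fixed number $d\ge3$ of criteria, the largest such interval around $1/2$ has length $\Theta((\log K)^{m-1/2}/K)$, where $m$ is the largest odd number not exceeding $d$. Both bounds remain tight if only the direction of each preference is prescribed. We also determine, up to a constant factor, how many pairwise comparisons are needed to learn a relation of either kind.

## 1. Introduction

Consider $K$ options, such as treatments or policies, each of which produces a random outcome when it is tried. Outcomes are only partially ordered, typically because they are judged by several criteria. Busa-Fekete et al. (2013) introduced this setting as a special case of preference-based top-$k$ selection. They turn it into a preference relation by counting a better outcome as a win and an equal or incomparable one as half a win. They then apply racing algorithms designed for arbitrary relations.

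How special is this special case? Outcomes are compared transitively, and this should constrain the preferences between options. It is known that it does not constrain their *directions*, since real-valued dice already produce every tournament. The guarantee for a race, however, depends on the *gaps* between the winning probabilities and $1/2$. We therefore ask up to which gap arbitrary preferences are possible, and whether the constraints beyond that gap help a learner.

The answers are summarized below. Apart from the constant $1/8$, entries are orders of growth, and those in the last column are capped at $K^2/\epsilon^2$.

| Outcome space | Largest gap at which all preferences occur | Comparisons to learn the relation with error $\epsilon$ |
|---|---|---|
| any partial order | $1/8+o(1)$ | $K^2\epsilon^{-2}$ |
| 2 criteria | $1/K$ | $K\epsilon^{-3}$ |
| 3 or 4 criteria | $(\log K)^{5/2}/K$ | $K\epsilon^{-3}\log^{5/2}(1/\epsilon)$ |
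| $m$ or $m+1$ criteria, $m\ge3$ odd | $(\log K)^{m-1/2}/K$ | $K\epsilon^{-3}\log^{m-1/2}(1/\epsilon)$ |

Thus, a fourth criterion changes neither rate, whereas a fifth changes both. This dependence on parity is caused by the half-win rule.

Section 2 fixes the setting. Sections 3 and 4 treat arbitrary partial orders and Pareto dominance, respectively, and Section 5 turns to sample complexity. Section 6 reviews related work. The proofs are collected in the appendix.

## 2. Problem Setting and Terminology

### 2.1. Induced Relations

Option $i\in[K]$, where $K\ge2$, is associated with a random variable $X_i$ in a partially ordered set. The $X_i$ are independent, and larger outcomes are better. Let $s(x,z)=\mathbb I\{x\succ z\}-\mathbb I\{z\succ x\}$. The half-win rule yields the relation $\mathbf Y=[y_{i,j}]$ with

$$y_{i,j}=\tfrac12+\Delta_{i,j},\qquad \Delta_{i,j}=\tfrac12\,\mathbb E\,s(X_i,X_j).$$

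It is *reciprocal*, meaning that $y_{i,j}+y_{j,i}=1$.

Let $\mathcal Y_\infty(K)$ be the set of all relations obtained in this way. Let $\mathcal Y_d(K)$ be the subset obtained from $\mathbb R^d$ under Pareto dominance, where $x\succ z$ if $x\ge z$ coordinatewise and $x\neq z$. We measure distances in the norm $\|\mathbf A\|=(K^{-2}\sum_{i,j}a_{i,j}^2)^{1/2}$.

### 2.2. Two Measures of Universality

A *tournament* is a skew-symmetric matrix $T$ with off-diagonal entries $\pm1$. We define two quantities.

- $\rho_d(K)$ is the supremum of all $\epsilon\le1/2$ such that $\mathcal Y_d(K)$ contains every reciprocal relation with $\max_{i,j}|\Delta_{i,j}|\le\epsilon$.
- $\gamma_d(K)$ is the supremum of all $\epsilon$ such that, for every tournament $T$, some member of $\mathcal Y_d(K)$ has $T_{i,j}\Delta_{i,j}\ge\epsilon$ for all $i\ne j$.

The first prescribes exact values and the second only directions, so $\rho_d(K)\le\gamma_d(K)$. We bound $\rho_d$ from below and $\gamma_d$ from above.

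### 2.3. Notation

For finite $d\ge2$, let $m$ be the largest odd number with $m\le d$. Put $a=0$ if $m=1$, and $a=m-1/2$ otherwise. Define

$$H(\epsilon)=\epsilon^{-1}\log^a(e+1/\epsilon).$$

The positive constants $c,C$, and those hidden in $\asymp$, $O$ and $\Omega$, depend only on $d$ and may change from line to line. Rescaling $\epsilon$ by a constant changes $H(\epsilon)$ by at most a constant factor.

## 3. Arbitrary Partial Orders

Let $\mathbf Y$ be reciprocal with $|\Delta_{i,j}|\le1/8$. We use a partial order with two layers. The lower layer is $[K]$, and the upper one consists of the pairs $(i,S)$ with $i\in[K]$ and $S\subseteq[K]$. The only strict relations are $(i,S)\succ j$ for $j\in S$.

With probability $1/2$, let $X_i=i$. Otherwise, let $X_i=(i,S)$, where $S$ contains each $j$ independently with probability $1/2+4\Delta_{i,j}$. Then, for $i\ne j$,

$$\Pr(X_i\succ X_j)=\tfrac18+\Delta_{i,j},\tag{1}$$

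and the outcomes are incomparable with probability $3/4$. Hence the induced relation is $\mathbf Y$.

Three quarters of the comparisons are wasted here, and one might expect deeper orders to do better. Asymptotically, they do not.

**Theorem 1.** *Every reciprocal relation with entries in $[3/8,5/8]$ belongs to $\mathcal Y_\infty(K)$. Moreover,*

$$\lim_{K\to\infty}\rho_\infty(K)=\lim_{K\to\infty}\gamma_\infty(K)=1/8.$$

*The upper bound holds even for dependent outcomes.*

In particular, every preference relation becomes an instance of the special case once its gaps are divided by four. This division preserves both Copeland's ranking and the ranking by sums of expectations.

## 4. Pareto Dominance

### 4.1. The Role of Parity

Suppose that $x,z\in\mathbb R^d$ differ in every coordinate. Expanding $\mathbb I\{x\le z\}=\prod_k(1-\mathbb I\{x_k\ge z_k\})$ gives

$$s(x,z)=\mathbb I\{x\ge z\}-\sum_{J\subseteq[d]}(-1)^{|J|}\,\mathbb I\{x_J\ge z_J\}.\tag{2}$$

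For even $d$, the two terms involving all coordinates cancel. So at most $m$ criteria ever interact.

Conversely, the interaction of $m$ criteria can be isolated. On $Q=(0,1)^m$, define

$$\tau(x,z)=\prod_{k=1}^m\operatorname{sgn}(x_k-z_k),$$

which is skew-symmetric because $m$ is odd. Let $W$ be the set of $\omega\in\{\pm1\}^m$ whose entries have product $+1$, and write $\omega x$ for the coordinatewise product. If $x$ and $z$ differ in every coordinate, exactly one of the vectors $\pm\operatorname{sgn}(x-z)$ lies in $W$. Therefore

$$\sum_{\omega\in W}s(\omega x,\omega z)=\tau(x,z),\qquad\sum_{\omega\in W}|s(\omega x,\omega z)|=1.\tag{3}$$

### 4.2. Realizing Prescribed Preferences

For a probability density $p$ on $Q$, let $f_p(x)=\int\tau(x,z)p(z)\,dz$. These functions can be perturbed independently at many points.

**Lemma 2.** *There are $c_0,t_0>0$, depending only on $d$ and satisfying $c_0H(t_0)\ge1$, for which the following holds. If $0<t\le t_0$ and $1\le r\le c_0H(t)$, there are points $x_1,\dots,x_r\in Q$ and a density $p_0$ such that every vector in $[-t,t]^r$ equals $(f_p(x_\ell)-f_{p_0}(x_\ell))_{\ell\le r}$ for some density $p$.*

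Procedure 1 gives each option a point and a density. The density of $j$ stores a value that the point of $i$ reads. All other interactions cancel against copies with the order reversed.

> **Procedure 1** REALIZE$(z_1,\dots,z_K;\ p_0,p_1,\dots,p_K)$
>
> 1. Set $w=1/(5\cdot2^{m-1}+1)$.
> 2. For each $\omega\in W$, create three blocks, in which option $i$ places
>    - the image of $w(\delta_{z_i}+p_i)$ under $x\mapsto\omega x$,
>    - the image of $w(\delta_{z_i}+p_0)$ under $x\mapsto-\omega x$,
>    - the image of $wp_i$ under $x\mapsto-\omega x$.
> 3. Create one more block, in which every option spreads mass $w$ uniformly over $Q$.
> 4. If $d=m+1$, repeat the last coordinate. Translate the $b$-th block by $(3b,-3b,0,\dots,0)$.
> 5. Return the resulting $K$ probability distributions on $\mathbb R^d$.

**Lemma 3.** *Let $g_j=f_{p_j}-f_{p_0}$. The distributions returned by Procedure 1 satisfy*

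$$\Delta_{i,j}=\tfrac{w^2}{2}\big(g_j(z_i)-g_i(z_j)\big).\tag{4}$$

*For $i\ne j$, the probabilities of equality and of incomparability do not depend on the densities, and each strict outcome has probability at least $w^22^{-m}$.*

### 4.3. Optimality

For the converse, we count the relations that can be distinguished at scale $\epsilon$. The difficulty is that the relevant features of one option's distribution depend on where the other options place their mass. We handle this by first encoding the average of the $K$ distributions, and then encoding each option relative to that average.

**Theorem 4.** *Let $2\le d<\infty$, $0<\epsilon\le1$ and $K\ge H(\epsilon)$. Then $\mathcal Y_d(K)$ has an $\epsilon$-net consisting of at most $\exp(CKH(\epsilon))$ reciprocal relations.*

Together with the construction, this determines both measures of universality.

**Theorem 5.** *For every fixed $d\ge2$,*

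$$\rho_d(K)\asymp\gamma_d(K)\asymp\frac{(\log K)^a}{K}.$$

*Moreover, for all but a fraction $e^{-K^2/256}$ of the tournaments $T$, every member of $\mathcal Y_d(K)$ has $T_{i,j}\Delta_{i,j}\le C(\log K)^a/K$ on at least a quarter of the pairs.*

The guarantee of Busa-Fekete et al. (2013, Theorem 1) for the Copeland race is governed by $\sum_{i\ne j}\Delta_{i,j}^{-2}$. By Theorem 1, every majority tournament has an instance in which this sum is at most $64K^2$. With $d$ criteria, for almost every majority tournament, the sum is $\Omega(K^4/\log^{2a}K)$ in every instance.

## 5. Learning from Pairwise Comparisons

In a *duel*, the learner chooses $i\ne j$, and fresh outcomes of both options are drawn. The learner is told only whether the first outcome is better than, worse than, equal to or incomparable with the second.

Let $n_d(K,\epsilon)$ be the least number of duels with which some algorithm returns, on every instance, an estimate satisfying $\|\hat{\mathbf Y}-\mathbf Y\|\le\epsilon$ with probability at least $3/4$. The algorithm may be adaptive and randomized.

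For small $K$, one can sample all pairs equally often. For large $K$, one can sample random pairs and minimize the squared error over the net of Theorem 4. Neither adaptivity nor the distinction between the two neutral outcomes improves the resulting rate.

**Theorem 6.** *Let $2\le d<\infty$. There is an $\epsilon_0>0$ such that, for all $K\ge2$ and $0<\epsilon\le\epsilon_0$,*

$$n_d(K,\epsilon)\asymp\frac{K\min\{K,H(\epsilon)\}}{\epsilon^2},\qquad n_\infty(K,\epsilon)\asymp\frac{K^2}{\epsilon^2}.$$

If outcomes can be stored and compared repeatedly, the Mann–Whitney estimate used by Busa-Fekete et al. (2013) needs only $O(K/\epsilon^2)$ draws. Theorem 6 quantifies the additional cost when this is not possible.

## 6. Related Work

The model is due to Busa-Fekete et al. (2013, Section 6), who do not study which relations it induces. Xu et al. (2019) consider regret minimization with totally ordered qualitative outcomes. Shah et al. (2017) estimate preference matrices in the norm used here, also by least squares, under strong stochastic transitivity. Our classes impose no transitivity on the options.

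Real-valued dice realize every tournament (Angel & Davis, 2016; Schaefer, 2017; Akin, 2019). The dice of Angel and Davis have at most $K+1$ faces, which guarantees gaps of order $K^{-2}$. For *dependent*, totally ordered outcomes, Alon (2002) showed that the optimal gap is $\Theta(K^{-1/2})$. Cancellation by reversed orders goes back to McGarvey (1953). The idea that a partial order has about $K^2/4$ freely choosable pairs, which underlies Theorem 1, is familiar from Kleitman & Rothschild (1975). We are not aware of earlier sharp gap bounds or learning rates for partially ordered outcomes.

The exponent $m-1/2$ comes from the discrepancy of boxes. The upper bound is due to Nikolov (2017). Matching lower bounds were recently proved by Wei (2026) in the plane, and by Wengiel (2026) and Lei (2026) in every dimension. Bilyk et al. (2026) settled the related small ball problem for the Brownian sheet, which Blei et al. (2007) had linked to the entropy of distribution functions. Lemma 2 is a counterpart of these lower bounds, and we claim no novelty for its exponent. Since we need it for the kernel $\tau$, we prove it directly, with a randomized form of the Riesz products of Halász (1981) and Temlyakov (1995).

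## 7. Conclusion and Future Work

A partial order on outcomes imposes no constraint on preferences between $3/8$ and $5/8$, and this range is optimal. A fixed number of criteria imposes strong constraints, whose order depends on that number rounded down to an odd integer.

Our constants depend on $d$, so the transition between these regimes for growing $d$ remains open. The estimator in Theorem 6 searches an exponentially large net, and we do not know whether its rate can be attained in polynomial time.

# Appendix

## A. Auxiliary Results

We use the following known facts.

**(F1)** (Frieze & Kannan, 1999.) Let $P\in[0,1]^{K\times K}$ and $\theta>0$. Any partition of $[K]$ into $k_0$ parts has a refinement into at most $k_04^{\lceil1/\theta^2\rceil}$ parts such that the matrix $\bar P$ of block averages satisfies $|\sum_{i,j}f_ig_j(P-\bar P)_{i,j}|\le\theta K^2$ for all $f,g\in[0,1]^K$.

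**(F2)** (Goodman, 1959.) A graph with $K$ vertices and $E$ edges has at least $E(4E-K^2)/(3K)$ triangles. In particular, a graph with $N$ triangles has at most $K^2/4+3N/K$ edges.

**(F3)** (Nikolov, 2017, Theorem 1; elementary for $m=1$.) Any $N$ distinct points in $\mathbb R^m$ can be given signs whose sum over each orthant $\{x:x\ge z\}$ is at most $C\log^a(e+N)$ in absolute value.

**(F4)** (Aistleitner et al., 2017, Theorem 1.) For every probability measure on $[0,1]^m$ and every $N\ge2$, there are $N$ points whose empirical distribution function is uniformly within $C(\log N)^{m-1/2}/N$ of the distribution function of the measure.

**(F5)** (Rudelson & Vershynin, 2006, Theorem 1.3.) A function class $\mathcal G$ *$t$-shatters* a finite set if there is a function $h$ such that, for every subset, some member of $\mathcal G$ is at least $h+t$ on the subset and at most $h$ on its complement. Let $v(\mathcal G,t)$ be the largest size of such a set. Let $D(\mathcal G,t)$ be the logarithm of the largest size of a $t$-separated subset of $\mathcal G$ in $L_2(\pi)$, maximized over finitely supported probability measures $\pi$. If $v(\mathcal G,2t)\le v(\mathcal G,t)/2$ for all $t>0$, then $D(\mathcal G,t)\le Cv(\mathcal G,ct)$ for all $t>0$.

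By the law of large numbers, $e^{D(\mathcal G,t)}$ also bounds the size of a strictly $t$-separated subset of a bounded measurable class for an arbitrary probability measure $\pi$.

**(F6)** (Greedy selection and Hoeffding's inequality.) A subset of $\{\pm1\}^M$ of density $\alpha$ contains at least $\alpha e^{M/8}$ vectors at pairwise Hamming distance at least $M/4$.

Let $\mathcal P=\{f_p\}$, and let $\mathcal F$ be the class of distribution functions of probability measures on $Q$. Both satisfy the hypothesis of (F5). To see this, place scaled copies of a $2t$-shattered set in $(0,\frac12)^m$ and $(\frac12,1)^m$, and mix the witnessing measures with equal weights. When $x$ ranges over one subcube and $z$ over the other, the kernels $\tau(x,z)$ and $\mathbb I\{z\le x\}$ are constant. Each copy therefore only shifts the levels $h$ of the other, and the union is $t$-shattered.

Now suppose that $\mathcal F$ $t$-shatters $x_1,\dots,x_N$, and take signs $\chi_\ell$ from (F3). For $F\in\mathcal F$, the sum $\sum_\ell\chi_\ell F(x_\ell)$ is an average of orthant sums. Its values for the witnesses of $\chi$ and $-\chi$ differ by at least $Nt$. Thus $Nt\le C\log^a(e+N)$, which gives $N\le CH(t)$. By (F5),

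$$D(\mathcal F,t)\le CH(t).\tag{5}$$

## B. Proof of Theorem 1

The lower bound was shown in Section 3. For the upper bound, fix a tournament such that

$$\Big|\sum_{i\in A,\,j\in B}T_{i,j}\Big|\le\lambda:=2K^{3/2}\quad\text{for all }A,B\subseteq[K].$$

One exists because, by Hoeffding's inequality, a random tournament fails this condition with probability at most $2\cdot4^Ke^{-4K}<1$.

Let $P$ be the $0/1$ matrix of a strict partial order on $[K]$, and fix $0<\eta<1/2$. Cut a linear extension into at most $\lceil1/\eta\rceil$ intervals of size at most $\eta K+1$. Refine this partition by (F1) with $\theta=\eta^4$. The number $k$ of parts is bounded in terms of $\eta$.

Transitivity gives $\sum_{i,j,\ell}P_{i,j}P_{j,\ell}(1-P_{i,\ell})=0$. Replace the three factors one at a time, applying (F1) with the remaining index fixed. This yields

$$\sum_{i,j,\ell}\bar P_{i,j}\bar P_{j,\ell}(1-\bar P_{i,\ell})\le3\eta^4K^3.\tag{6}$$

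Let $\Gamma$ consist of the pairs $(i,j)$ from different intervals with $\eta\le\bar P_{i,j}\le1-\eta$. Each such pair points from a higher interval to a lower one, so $\Gamma$ is an acyclic orientation of a simple graph. Every triangle has the form $(i,j),(j,\ell),(i,\ell)$ and contributes at least $\eta^3$ to (6). Hence there are at most $3\eta K^3$ triangles, and (F2) gives $|\Gamma|\le(1/4+9\eta)K^2$.

On a block $A\times B$ of density $q$, the sum of $T_{i,j}P_{i,j}$ is at most $q|A||B|$. Writing $P_{i,j}=1-(1-P_{i,j})$ shows that it is also at most $\lambda+(1-q)|A||B|$. Therefore

$$\begin{aligned}\sum_{i,j}T_{i,j}P_{i,j}&\le\sum_{i,j}\min\{\bar P_{i,j},1-\bar P_{i,j}\}+k^2\lambda\\&\le\tfrac12|\Gamma|+\eta K^2+\tfrac12K(\eta K+1)+k^2\lambda\\&\le\big(\tfrac18+6\eta+o(1)\big)K^2,\end{aligned}$$

uniformly in $P$.

Apply this to $P_{i,j}=\mathbb I\{X_i\succ X_j\}$ and take expectations. The left side becomes $\sum_{i\ne j}T_{i,j}\Delta_{i,j}$. So some pair has $T_{i,j}\Delta_{i,j}\le1/8+6\eta+o(1)$, and $\eta$ was arbitrary. ∎

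## C. Proof of Lemma 2

**Reduction to entropy.** It suffices to show $v(\mathcal P,2t)\ge cH(t)$ for small $t$. Indeed, suppose that $r$ points are $2t$-shattered with levels $h$. Then the convex hull of the witnesses' value vectors contains $h+[0,2t]^r$. Otherwise, some linear functional would be larger at a point of this cube than at every witness. This is impossible for the witness that is high exactly where the functional has positive coefficients. As $\mathcal P$ is convex, we can let $p_0$ correspond to the center of the cube.

For $m=1$, the required bound follows from $v(\mathcal P,1)\ge1$ and the doubling property in Appendix A. For $m\ge3$, by (F5), it remains to prove $D(\mathcal P,t)\ge cH(t)$ for small $t$.

**Test functions.** Let $u$ and $\psi$ take the values $(1,-1,-1,1)$ and $(-\frac13,1,-1,\frac13)$ on the four quarters of $[0,1)$, and put $U(z)=\int_0^zu$. The function $U$ is affine on each quarter, and

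$$\int u=\int U=\int\psi=\int z\psi(z)\,dz=0,\qquad\int\psi U=\tfrac1{24}.$$

Let $\mathcal R$ be the set of products of $m$ four-adic intervals in $[0,1)$ with volume $4^{-n}$. Its size is $M=\binom{n+m-1}{m-1}4^n$. For $R\in\mathcal R$, let $u_R,U_R,\psi_R$ be the tensor products of the above functions, rescaled to $R$ without changing their heights and set to zero outside $R$.

The $u_R$ are orthogonal and have squared norm $4^{-n}$. Integrating in each coordinate gives $\langle f_p,u_R\rangle=(-2)^m4^{-n}\langle p,U_R\rangle$. By Bessel's inequality,

$$\|f_p-f_{p'}\|_{L_2(Q)}^2\ge4^{-n}\sum_R\langle p-p',U_R\rangle^2.\tag{7}$$

Furthermore,

$$\langle\psi_{R'},U_R\rangle=24^{-m}4^{-n}\,\mathbb I\{R=R'\}.\tag{8}$$

Indeed, distinct boxes of the same shape are disjoint. If the shapes differ, some side of $R'$ is shorter than the corresponding side of $R$. The relevant factor of $U_R$ is affine on that shorter side, so the integral vanishes.

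**Random densities.** Put $\beta=(n+1)^{-(m-2)/2}$. For independent uniform signs $\sigma_R$, define $G_\sigma$ and $q_\sigma$ by

$$G_\sigma=\prod_{R\in\mathcal R}(1+\beta\sigma_R\psi_R)=1+\beta\sum_R\sigma_R\psi_R+q_\sigma.$$

Then $G_\sigma\ge0$ and $\mathbb E\int G_\sigma=1$. Let $N=N(z,z')$ count the boxes of $\mathcal R$ containing both $z$ and $z'$. Distinct products of signs are orthogonal, so

$$|\mathbb E\,q_\sigma(z)q_\sigma(z')|\le\sum_{j\ge2}\binom Nj\beta^{2j}\le\beta^4N^2e^{\beta^2N}.\tag{9}$$

Let $z,z'$ be independent and uniform in a box $R$ with sides $4^{-l_1},\dots,4^{-l_m}$. Their $i$-th coordinates share $l_i+k_i$ leading base-four digits, where the $k_i$ are independent and $\Pr(k_i\ge j)=4^{-j}$. Put $k=\sum_ik_i$.

A box of $\mathcal R$ containing both points is determined by its exponents $l_i'$. The integers $l_i+k_i-l_i'$ are nonnegative and sum to $k$, while the $l_i'$ are nonnegative and sum to $n$. Hence

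$$N\le\min\{k+1,n+1\}^{m-1},\qquad\text{and so}\qquad\beta^2N\le k+1.$$

Since $e<4$, we have $\mathbb E[(k+1)^{2m-2}e^{k+1}]\le C$. Integrating (9) over $R\times R$ and using $|U_R|\le1$, we obtain

$$\mathbb E\langle q_\sigma,U_R\rangle^2\le C\beta^44^{-2n}.\tag{10}$$

**Separation.** Let $b=24^{-m}\beta4^{-n}$. By (8),

$$\langle G_\sigma,U_R\rangle=b\sigma_R+\langle q_\sigma,U_R\rangle.$$

As $\beta\to0$, (10) and Markov's inequality show that, for large $n$, at least half of all $\sigma$ satisfy both

$$\int G_\sigma\le4\qquad\text{and}\qquad\sum_R\langle q_\sigma,U_R\rangle^2\le b^2M/16.$$

Select at least $\frac12e^{M/8}$ of them by (F6). Their vectors $(\langle G_\sigma,U_R\rangle)_R$ are at pairwise Euclidean distance at least $b\sqrt M/2$.

The functions $p_\sigma=G_\sigma/4+1-\frac14\int G_\sigma$ are probability densities, and constants are orthogonal to every $U_R$. By (7), the $f_{p_\sigma}$ are separated by

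$$t_n=2^{-n}b\sqrt M/8\asymp\sqrt n\,4^{-n}.$$

Finally, $M\asymp n^{m-1}4^n\asymp H(t_n)$ and $t_{n+1}\asymp t_n$. Thus $D(\mathcal P,t)\ge cH(t)$ for all small $t$. ∎

## D. Proof of Lemma 3

Points in different blocks are incomparable, and the uniform block contributes nothing to $\Delta_{i,j}$. Extend $\tilde\tau(x,z)=\sum_{\omega\in W}s(\omega x,\omega z)$ bilinearly to measures. Since $s(-x,-z)=-s(x,z)$,

$$\frac{2\Delta_{i,j}}{w^2}=\tilde\tau(\delta_{z_i}+p_i,\delta_{z_j}+p_j)-\tilde\tau(\delta_{z_i}+p_0,\delta_{z_j}+p_0)-\tilde\tau(p_i,p_j).$$

As $\tilde\tau(p_0,p_0)=0$, the right side equals

$$\tilde\tau(\delta_{z_i},p_j-p_0)+\tilde\tau(p_i-p_0,\delta_{z_j}).$$

Coordinate ties have probability zero whenever one argument has a density. So the first identity in (3) gives (4).

By the second identity in (3), every term involving a density contributes to the probability of a strict outcome only through its total mass. Equality can occur only between the point masses. Hence the probabilities of both neutral outcomes are independent of the densities. The uniform block contributes $w^22^{-m}$ to each strict outcome. ∎

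## E. Proof of Theorem 4

**Removing ties.** Replacing the distributions by large empirical samples approximates $\mathbf Y$ arbitrarily well, so we may assume finite supports. Apply the map $x\mapsto x+\eta(\sum_kx_k)\mathbf 1$ with a small $\eta>0$. Dominance becomes strict in all coordinates, and incomparability is preserved.

Next, add independent noise that is uniform on a sufficiently small cube. This affects only comparisons between equal outcomes, for which $s$ still has mean zero. It therefore suffices to cover the relations induced by distributions with densities.

**Reduction to $m$ coordinates.** By (2), such a relation is a fixed affine combination of at most $2^d$ matrices of the form

$$A_{i,j}=\int F_j\,d\mu_i=\int\bar F_i\,d\mu_j.$$

Here the $\mu_i$ are probability measures on $\mathbb R^m$ with continuous marginals, $F_j(x)=\mu_j\{z:z\le x\}$, and $\bar F_i(z)=\mu_i\{x:x\ge z\}$. For $0<|J|<m$, we repeat a coordinate.

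Let $\mu=K^{-1}\sum_i\mu_i$. Applying the marginal distribution functions of $\mu$ coordinatewise preserves comparisons almost surely. So we may assume that $\mu$ lives on $Q$ and has uniform marginals. It now suffices to divide all such configurations $(\mu_i)$ into $\exp(CKH(\epsilon))$ classes, within which the matrices $\mathbf A$ differ by at most $C\epsilon$.

**Encoding the average.** We claim that the measures with uniform marginals fall into at most $\exp(CH(\epsilon)^2)$ *types*, such that two measures of one type differ by at most $\epsilon^2$ on every box.

For $m=1$ there is only one such measure. For $m\ge3$, apply (F4) with $N=\lceil C_1\epsilon^{-2}\log^a(e+1/\epsilon)\rceil$, and round all coordinates up to multiples of $1/N$. The rounded list is the type.

Rounding preserves the empirical distribution function at grid points. Uniform marginals make the true distribution function $1$-Lipschitz in each coordinate. Two measures of one type thus differ on every box by at most $2^m(2C\log^aN+m)/N$, which is at most $\epsilon^2$ if $C_1$ is large. Since $a\ge1$, the logarithm of the number of types is at most $mN\log(N+1)\le CH(\epsilon)^2$. This proves the claim.

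**Encoding the options.** Fix a representative $\pi$ of each type. By (5), the distribution functions can be divided into $\exp(CH(\epsilon))$ cells of $L_2(\pi)$-diameter at most $\epsilon$. By reflection, so can the functions $\bar F$.

Classify a configuration by the type of $\mu$ and the cells of all $F_i$ and $\bar F_i$. As $K\ge H(\epsilon)$, there are at most $\exp(CKH(\epsilon))$ classes. For two configurations in one class,

$$A_{i,j}-A'_{i,j}=\int(F_j-F'_j)\,d\mu_i+\int(\bar F_i-\bar F'_i)\,d\mu'_j.\tag{11}$$

Let $\nu=\mu_j-\mu'_j$, which has total variation norm at most $2$. By Jensen's inequality and Fubini's theorem,

$$\frac1K\sum_i\Big(\int(F_j-F'_j)\,d\mu_i\Big)^2\le\int(F_j-F'_j)^2d\mu=\iint\mu\{x:x\ge z,\ x\ge z'\}\,d\nu(z)\,d\nu(z').$$

The set in the last integral is a box. Replacing $\mu$ by $\pi$ therefore changes the integral by at most $4\epsilon^2$, after which it is at most $\epsilon^2$.

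So the first term in (11) has norm at most $\sqrt5\epsilon$. The same argument, with lower orthants and $\mu'$, bounds the second term. Hence $\|\mathbf A-\mathbf A'\|\le2\sqrt5\epsilon$. ∎

## F. Proof of Theorem 5

**Lower bound.** Take $t=c(\log K)^a/K$, with $c$ so small that $t\le t_0$ and $c_0H(t)\ge K$. Let $\Delta$ be skew-symmetric with $|\Delta_{i,j}|\le w^2t$. Lemma 2 provides points $x_1,\dots,x_K$ and densities with $g_j(x_i)=\Delta_{i,j}/w^2$. By (4), Procedure 1 with $z_i=x_i$ realizes $\Delta$. Thus $\rho_d(K)\ge w^2t$.

**Upper bound.** Take $\epsilon=C(\log K)^a/K$, with $C$ so large that $H(\epsilon)\le K$ and the bound in Theorem 4 is at most $e^{K^2/256}$. We may assume $\epsilon\le1$.

Suppose that some $\mathbf Y\in\mathcal Y_d(K)$ has $T_{i,j}\Delta_{i,j}>4\epsilon$ on more than three quarters of the unordered pairs. Its nearest net element $\mathbf Z$ differs from it by more than $4\epsilon$ on at most $K^2/32\le\frac18\binom K2$ pairs. So $T_{i,j}$ agrees with the sign of $z_{i,j}-1/2$ on at least five eighths of the pairs.

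For a fixed $\mathbf Z$ and a uniformly random $T$, this has probability at most $\exp(-\binom K2/32)\le e^{-K^2/128}$. A union bound over the net proves the last assertion of the theorem, and hence $\gamma_d(K)\le4\epsilon$. ∎

## G. Proof of Theorem 6

**Upper bounds.** Sampling every pair $\lceil\epsilon^{-2}\rceil$ times gives $\mathbb E\|\hat{\mathbf Y}-\mathbf Y\|^2\le\epsilon^2/4$. By Markov's inequality, $O(K^2/\epsilon^2)$ duels always suffice.

Now let $d<\infty$ and $K\ge H(\epsilon/2)$, and let $\mathcal N$ be the $(\epsilon/2)$-net from Theorem 4. Draw $n$ independent uniform pairs from $[K]^2$ and record their scores $o\in\{0,\frac12,1\}$, using $o=\frac12$ on the diagonal.

For $\mathbf Z\in\mathcal N$, the excess loss $(z_{i,j}-o)^2-(y_{i,j}-o)^2$ lies in $[-1,1]$. It has mean $L_{\mathbf Z}=\|\mathbf Z-\mathbf Y\|^2$ and second moment at most $4L_{\mathbf Z}$. By Bernstein's inequality and a union bound, with probability at least $3/4$, every empirical excess loss is within $L_{\mathbf Z}/4+\zeta$ of its mean, where $\zeta=C\log(8|\mathcal N|)/n$.

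On this event, the empirical minimizer satisfies

$$\tfrac34L_{\hat{\mathbf Y}}-\zeta\le\tfrac54\cdot\tfrac{\epsilon^2}4+\zeta.$$

This gives $L_{\hat{\mathbf Y}}\le\epsilon^2$ once $\zeta\le\epsilon^2/5$, for which $n=O(KH(\epsilon)/\epsilon^2)$ suffices.

**Lower bound for finite $d$.** Put $t=14\epsilon/w^2$, which is at most $t_0$ for small $\epsilon$. Apply Lemma 2 with $r=\min\{\lfloor K/2\rfloor,\lfloor c_0H(t)\rfloor\}$.

Let $I$ consist of the first $\lfloor K/2\rfloor$ options and $J$ of the others. For $i\in I$, set $p_i=p_0$ and $z_i=x_{\ell(i)}$, using each of the $r$ points at least $K/(6r)$ times. For $j\in J$, set $z_j=x_1$. Given $\theta\in\{\pm1\}^{[r]\times J}$, choose $p_j$ with $g_j(x_\ell)=t\theta_{\ell,j}$.

By Lemma 3, all gaps of the resulting instance are at most $14\epsilon$ in absolute value, and

$$\Delta_{i,j}=7\epsilon\,\theta_{\ell(i),j}\qquad(i\in I,\ j\in J).$$

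Take a set $\Theta$ of sign arrays from (F6), so that $|\Theta|\ge\max\{2,e^{r|J|/8}\}$. Any two of the corresponding relations have squared distance at least

$$\frac1{K^2}\cdot\frac{r|J|}4\cdot\frac K{6r}\cdot(14\epsilon)^2>4\epsilon^2.$$

A successful algorithm thus identifies a uniformly random $\theta\in\Theta$ with probability at least $3/4$. By Fano's inequality, its transcript has mutual information at least $c\log|\Theta|\ge crK$ with $\theta$.

Compare each instance with the reference instance in which all densities equal $p_0$. By Lemma 3, the neutral outcomes of any duel have the same probabilities in both. The probabilities of the strict outcomes are at least $w^22^{-m}$ and differ by at most $14\epsilon$. The Kullback–Leibler divergence of one duel is therefore at most $C\epsilon^2$.

By the chain rule, the transcript of $n$ adaptive duels has divergence at most $Cn\epsilon^2$ from the reference transcript. This also bounds the mutual information. Hence $n\ge crK/\epsilon^2$, and $r\asymp\min\{K,H(\epsilon)\}$.

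**Lower bound for arbitrary orders.** Use the construction of Section 3 with $\Delta=3\epsilon T$, where $T$ ranges over a family of tournaments obtained from (F6) with $M=\binom K2$. These relations are more than $2\epsilon$ apart. By (1), each duel has divergence $O(\epsilon^2)$ from the instance with $\Delta=0$. The same argument gives $n\ge cK^2/\epsilon^2$. ∎
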